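# Price of Fairness in Bandits: Sharp Minimax Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

The $(-q)$-mean regret scores a bandit algorithm by a negative power mean of its per-round expected rewards. For $k$ arms with $\sigma$-sub-Gaussian rewards, Sarkar, Dutta and Ray Chowdhury showed that its minimax value is $\sigma\sqrt{k^{\max(1,q)}/T}$, up to logarithmic factors and constants exponential in $q$. We study the coefficient of $\sigma/\sqrt T$ itself.

For the harmonic mean, $q=1$, the coefficient is $(1+o(1))\sqrt{k\log k/2}$ as $k\to\infty$, and we determine it throughout the window $q\to1$. In the Rawlsian limit $q\to\infty$ it is $(1.426\ldots+o(1))\frac{k}{k-1}k^{q/2}/q^2$, uniformly in $k\ge2$. For every fixed $q>1$ and large $k$, an explicit formula gives it to within five percent. For all $k$ and $q$ we determine it up to universal constants. The upper bounds come from a cumulative-sum scanning rule that is tuned to the target regret and needs no knowledge of the best mean.

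## 1 Introduction

A learner pulls one of $k\ge2$ arms in each of $T$ rounds. Arm $i$ has mean $\mu_i$, and $\mu_\star=\max_i\mu_i$. If $I_t$ is the arm pulled in round $t$, the ex-ante reward of that round is $m_t=\mathbb E\mu_{I_t}$. For $q>0$, the $(-q)$-mean regret is
$$R_{T,-q}=\mu_\star-\Big(\frac1T\sum_{t=1}^T m_t^{-q}\Big)^{-1/q}.$$
The power mean is zero if some $m_t$ is zero. Larger $q$ gives more weight to the worst-served rounds.

**Assumption.** Rewards are independent and $\sigma$-sub-Gaussian, all means are nonnegative, and $\mu_\star>0$. The learner knows $k,q,\sigma$ and $T$.

With unbounded means, the first round alone makes the worst-case regret infinite. We therefore fix any $B>0$ and let $\mathfrak R_T(k,q)$ be the minimax regret over instances with $\mu_\star\le B$. Our subject is its leading coefficient,
$$\underline c(k,q)=\liminf_{T\to\infty}\frac{\sqrt T}{\sigma}\mathfrak R_T(k,q),\qquad \overline c(k,q)=\limsup_{T\to\infty}\frac{\sqrt T}{\sigma}\mathfrak R_T(k,q).$$
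Neither our algorithm nor our bounds on these coefficients depend on $B$.

### 1.1 Prior Work and Gaps

Nash regret, the case $q\to0$, was introduced in [BKMS22] and extended to power means in [KJBT24]. Sub-Gaussian rewards were treated in [SPR25]. The best bounds we know for $q>0$ are those of Sarkar, Dutta and Ray Chowdhury [SDR26]. With $K_q(k)=\sum_{r=1}^k(k/r)^q$, they give, for $k\ge8$ and large $T$,
$$\Omega_q\big(k^{\max(1,q)/2}\big)\le \frac{\sqrt T}{\sigma}\mathfrak R_T(k,q)\le O_q\Big(\sqrt{K_q(k)\log k\,\log(kT)}\Big).$$

These bounds identify the power of $k$, but they do not show that $\overline c$ is finite. Their proofs also carry a factor $2^{-q}$ below and $4^q$ above. For a given number of arms, they therefore leave open even the exponential rate at which the price grows with $q$.

### 1.2 Our Contributions

Let $Z$ be standard normal and put
$$F(u)=2\,\mathbb E\big(Z+\tfrac12\sqrt u\big)_+^2,\qquad J_q=\int_0^\infty F(u)^{-q}\,du\quad(q>1),$$
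$$\beta_q=\max_{0<y<1}\frac{y^2}{(1-y)^{-q}-1},\qquad \beta_\infty=\max_{v>0}\frac{v^2}{e^v-1}.$$

**Theorem 1.1 (Sharp constants).** The following hold along any sequence of pairs $(k,q)$.

**(a)** If $k\to\infty$ and $q\to1$, at any relative speed, then $\underline c$ and $\overline c$ are both $(1+o(1))\sqrt{K_q(k)/2}$.

**(b)** If $k\to\infty$ and $q$ converges in $(1,\infty)$, then
$$(1-o(1))\sqrt{\beta_qJ_q}\;k^{q/2}\le\underline c\le\overline c\le(1.05+o(1))\sqrt{\beta_qJ_q}\;k^{q/2}.$$

**(c)** If $q\to\infty$, with $k\ge2$ arbitrary, then $\underline c$ and $\overline c$ are both
$$(1+o(1))\,\sqrt{\pi\beta_\infty}\;\frac{k}{k-1}\,\frac{k^{q/2}}{q^2},\qquad \sqrt{\pi\beta_\infty}=1.426\ldots$$

**Theorem 1.2 (Uniform rate).** There is a universal constant $C$ such that, for all $k\ge2$ and $q>0$,
$$\frac1C\,\frac{\sqrt{K_q(k)}}{(1+q)^2}\le\underline c(k,q)\le\overline c(k,q)\le C\,\frac{\sqrt{K_q(k)}}{(1+q)^2}.$$

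**Comparison with prior work.** The table lists coefficients of $\sigma/\sqrt T$.

| Regime | Lower bound [SDR26] | Upper bound [SDR26] | This paper |
|---|---|---|---|
| $q=1$, $k\to\infty$ | $\Omega(\sqrt k)$ | $O(\log k\sqrt{k\log kT})$ | $\sim\sqrt{k\log k/2}$ |
| $q>1$, $k\to\infty$ | $\Omega_q(k^{q/2})$ | $O_q(\sqrt{k^q\log k\log kT})$ | $\sqrt{\beta_qJ_q}\,k^{q/2}$, within 5% |
| $q\to\infty$ | $e^{-O(q)}k^{q/2}$ | $e^{O(q)}\sqrt{k^q\log k\log kT}$ | $\sim\sqrt{\pi\beta_\infty}\frac k{k-1}k^{q/2}/q^2$ |

In both theorems the limit in $T$ is taken first. We do not close the five percent gap in (b), and for fixed $q<1$ we obtain only the order.

### 1.3 Related Work: Sequential Scanning

Finding the one drifting coordinate of a Brownian motion is a classical problem [Zig66, KY75, ERZ20]. When the size of the drift is known, following the leader is optimal over a fixed horizon [Scan26]. Lemma 4.1 is an explicit discrete-time bound for that problem. We include its proof for completeness and do not claim the underlying optimality result.

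Leaving an arm when a cumulative sum falls too low is the rule used in quickest search [LPXG11]. Comparing arms with a target mean is familiar from infinite-armed bandits [CH18]. We also use MOSS [AB09] and the device of replaying a random past action [BMS11].

From [SDR26] we take the hard instances, the averaging over them, the inverse penalty, and the idea of interleaving exploratory and safe pulls in random order. The new work is to control scanning in every round, for arbitrary nonnegative means, when the size of the best mean is unknown.

## 2 Technical Overview

### 2.1 Lower Bound

Suppose one Gaussian arm has mean $\mu$ and the others have mean zero. The mutual-information argument of [SDR26] loses constants. We instead bound the probability of pulling the good arm in each round directly. For large $k$, the bound is about $F(\mu^2t/\sigma^2)/k$, and integrating its $(-q)$-th power produces $J_q$.

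### 2.2 The Algorithm

A *scanner* picks a random arm and keeps it until its cumulative reward falls slightly below a line of slope $\sigma\theta/\sqrt T$. For known $\mu$, the best slope would be $\mu/2$. We set the slope equal to the target regret. An instance whose best mean is below the slope then meets the target automatically.

A *scout* runs MOSS on a small fraction of the rounds. When its average reward is clearly positive, its past actions replace the scanner.

### 2.3 Upper Bound

The scanner's limiting reward curve has an explicit Laplace transform. From it we show that the curve is increasing and concave on every instance. Monotonicity controls the effect of suboptimal arms, and concavity controls the effect of interruptions. Concavity also gives a differential inequality showing that the mistuned slope costs at most five percent.

### Paper Organization

Section 3 develops the reward curves. Section 4 proves the lower bounds. Section 5 states the algorithm and its guarantee, and Section 6 proves the upper bounds.

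## 3 Preliminaries

By scaling, take $\sigma=1$. We write $\Phi,\varphi$ for the standard normal distribution function and density, and $\psi(z)=\mathbb E(Z+z)_+=z\Phi(z)+\varphi(z)$. A hat on a function denotes its Laplace transform. The letter $C$ denotes universal constants. Regimes (a), (b) and (c) are those of Theorem 1.1.

### 3.1 Regret and Inverse Penalty

Put
$$A=\frac1T\sum_{t=1}^T\big[(\mu_\star/m_t)^q-1\big],\qquad D(y)=(1-y)^{-q}-1.$$
Then $R_{T,-q}=\mu_\star D^{-1}(A)$. The function $D^{-1}$ is increasing and concave, vanishes at zero, and has slope at most $1/q$. Hence, for $c\ge1$ and $v\ge0$,
$$A\le cD(y)+v\quad\Longrightarrow\quad R_{T,-q}\le\mu_\star(cy+v/q).\tag{3.1}$$
By the power mean inequality, regret is nondecreasing in $q$ and is at least the ordinary average regret.

With $r=y/(1-y)$, we have
$$\frac{y^2}{D(y)}=\frac{\rho(y)\,\omega(y)}4,\qquad \rho(y)=4y(1-y),\qquad \omega(y)=\frac r{(1+r)^q-1}.\tag{3.2}$$

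For fixed $n\le k$, we have $K_q(k)/k^q\ge\sum_{j\le n}j^{-q}$ and $K_q(k)/k\ge\int_{1/n}^1v^{-q}dv$. Since $n$ is arbitrary,
$$k+k^q=o(K_q(k))\quad\text{in regime (a)}.\tag{3.3}$$

### 3.2 Reward Curves

For $b\in\mathbb R$, let $L_b(s)=b+\sqrt{b^2+2s}$. Note that $L_bL_{-b}=2s$.

We use the standard characterization of Stieltjes functions [SSV12, Chapter 7]. Suppose $H$ is analytic on $\mathbb C\setminus(-\infty,0]$, positive on $(0,\infty)$, and has $\operatorname{Im}H\le0$ on the upper half-plane. Then
$$H(s)=h_0+\int_{[0,\infty)}\frac{\nu(dv)}{s+v}$$
for some $h_0\ge0$ and some positive measure $\nu$ with $\int(1+v)^{-1}\nu(dv)<\infty$.

Call a function on $[0,\infty)$ *regular* if it is continuous, nonnegative, nondecreasing and concave, and is smooth on $(0,\infty)$.

**Lemma 3.1.** Let $S_1,S_2$ be nonempty finite sums of functions $L_b$, with every index $b$ in $S_1$ at least every index in $S_2$. Let $H$ be $S_1/S_2$ or $S_1/(S_1+S_2)$. Then $H(s)/s$ is the transform of a regular function, whose values at $0$ and $\infty$ are $H(\infty)$ and $H(0+)$.

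*Proof.* For $\operatorname{Im}s>0$, we have $\arg L_b(s)\in(0,\pi)$ and $\partial_b\arg L_b(s)=\operatorname{Im}(b^2+2s)^{-1/2}<0$. Thus
$$0<\arg S_1\le\arg(S_1+S_2)\le\arg S_2<\pi,$$
and the characterization applies. The required function is $u\mapsto h_0+\int\int_0^ue^{-vw}\,dw\,\nu(dv)$. ∎

For $a>0$ and $b\ge-a$, let $f_{a,b}$ be the regular function with
$$\hat f_{a,b}=\frac{L_b}{sL_{-a}}=\frac{L_aL_b}{2s^2}.$$
It satisfies $f_{a,b}(0)=1$, and $f_{a,-a}\equiv1$.

**Lemma 3.2.** We have $f_{1/2,1/2}=F$ and
$$f_{a,b}(u)=4\int_0^{\pi/2}\psi(a\sqrt u\cos\alpha)\,\psi(b\sqrt u\sin\alpha)\,d\alpha.\tag{3.4}$$
In particular, $f_{a,b}$ increases with $b$ and depends only on $(a\sqrt u,b\sqrt u)$. For $b\ge0$,
$$f_{a,b}(u)\ge1+\max\big\{(a+b)\sqrt{2u/\pi},\ 2abu\big\}.\tag{3.5}$$

*Proof.* The function $h_b(u)=\psi(b\sqrt u)/\sqrt u$ has transform $L_b/(2s)$. Indeed, the two expressions and their first $b$-derivatives agree at $b=0$, and both have second $b$-derivative $(b^2+2s)^{-3/2}$. So $f_{a,b}=2h_a*h_b$, which is (3.4) after a trigonometric substitution.

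Since $F(0)=1$ and $F'=h_{1/2}$, we get $s\hat F=1+L_{1/2}/(2s)=L_{1/2}^2/(2s)$.

The first bound in (3.5) follows from $\psi(z)\ge(2\pi)^{-1/2}+z/2$. The bound $\psi(z)\ge z$ gives $f_{a,b}(u)\ge2abu$. Concavity then forces $f_{a,b}'\ge2ab$, which gives the second. ∎

Fix $\theta>0$ and $x_1,\dots,x_k\ge0$ with $x=\max_ix_i>0$. Define the *reward curve* $g$ by
$$\hat g(s)=\frac{\sum_ix_iL_{x_i-\theta}(s)}{s\sum_iL_{x_i-\theta}(s)}.\tag{3.6}$$

**Lemma 3.3 (Reward floor).** The curve $g$ is regular, with $g(0)=\frac1k\sum_ix_i$ and $g\le x$. With $f=f_{\theta,x-\theta}$, we have $g\le g(0)f$ and
$$\frac x{g(u)}\le\max\Big\{1+\frac{k-1}{f(u)},\ \min\Big\{\frac x\theta,\ 2x\sqrt u\Big\}\Big\}.\tag{3.7}$$

*Proof.* Sort the $x_i$ and sum by parts. This writes $s\hat g$ as a nonnegative combination of $1$ and ratios $S_1/(S_1+S_2)$. Lemma 3.1 gives the first sentence.

Let $f_i=f_{\theta,x_i-\theta}$. The identity $\hat g\sum_is\hat f_i=\sum_ix_i\hat f_i$ says that
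$$kg(u)+\int_0^ug(u-v)\sum_if_i'(v)\,dv=\sum_ix_if_i(u).$$
Dropping the integral gives $g\le g(0)f$. Using $g(u-v)\le g(u)$ gives
$$g(u)\ge\frac{\sum_ix_if_i(u)}{\sum_if_i(u)}.\tag{3.8}$$

Fix $u>0$ and put
$$\ell=\min\Big\{\frac{xf(u)}{f(u)+k-1},\ \max\Big\{\theta,\frac1{2\sqrt u}\Big\}\Big\}.$$
We claim that $f_i(u)\le\ell/(\ell-x_i)$ whenever $x_i<\ell$.

If $\ell\le\theta$, then $f_i(u)\le f_i(\infty)=\theta/(\theta-x_i)\le\ell/(\ell-x_i)$.

Otherwise $\theta<\ell\le1/(2\sqrt u)$. On $[-1/2,\infty)$ we have $\psi'\le2\psi$, because $2\psi-\psi'$ is positive at $-1/2$ and has derivative $2\Phi-\varphi>0$. Comparing (3.4) with $f_{\theta,-\theta}\equiv1$ gives $f_i(u)\le e^{2x_i\sqrt u}\le e^{x_i/\ell}\le\ell/(\ell-x_i)$.

The claim yields $\sum_i(x_i-\ell)f_i(u)\ge(x-\ell)f(u)-(k-1)\ell\ge0$. By (3.8), $g(u)\ge\ell$. ∎

We record one more elementary bound. For $0\le v\le\sqrt{k/2\pi}$, we have $\log(1+v/k)\le v/k\le\frac23\frac v{1+v/2}\le\frac23\log(1+v)$. Hence
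$$1+\frac{k-1}{1+v}=k\,\frac{1+v/k}{1+v}\le k(1+v)^{-1/3}.\tag{3.9}$$

## 4 Lower Bound and Proof

Under $\mathbb P_j$, let arm $j$ be $\mathcal N(\mu,1)$ and let the other arms be $\mathcal N(0,1)$. For an arbitrary algorithm, put $s_t=\frac1k\sum_j\mathbb P_j(I_t=j)$. With $z=\sqrt u/2$ and $Y=(Z+z)_+$, define
$$P_k(u)=\frac1z\,\mathbb E\big[Y(1-e^{-2zY/k})\big],\qquad P_k(0)=\frac1k.$$
This function is positive and continuous. Also $P_1=(\psi(z)-\psi(-z))/z=1$.

**Lemma 4.1 (Success probability).** For every $n\ge0$, $s_{n+1}\le P_k(n\mu^2)$.

*Proof.* Let $\mathbb P_0$ make every arm $\mathcal N(0,1)$. Let $\ell_j(n)$ be the log-likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ after $n$ rounds. Then
$$ks_{n+1}\le\mathbb E_0\max_je^{\ell_j(n)}.$$
Under $\mathbb P_0$, pulling arm $i$ changes only $\ell_i$, by an independent $\mathcal N(-\mu^2/2,\mu^2)$ increment.

For $\ell\in\mathbb R^k$ and $r>0$, let $w$ solve $\sum_i(\ell_i-w)_+=r$. Put $N=\#\{i:\ell_i>w\}$ and $U(\ell,r)=\sum_i(e^{\ell_i}-e^w)_+$. The level $w$ is continuous and piecewise affine, and
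$$\partial_rU=e^w,\qquad \partial_iU=(e^{\ell_i}-e^w)_+.$$
These derivatives are Lipschitz for bounded $\ell$, uniformly in $r$. For fixed $\ell$ and all but finitely many $r$, the function $U$ is smooth near $(\ell,r)$, and
$$(\partial_i^2-\partial_i)U=\mathbf 1\{\ell_i>w\}\big(1-\tfrac1N\big)e^w\le\big(1-\tfrac1N\big)e^w=(\partial_r^2+\partial_r)U.\tag{4.1}$$

The kernel $\kappa_u(r)=2ru^{-3/2}\varphi\big((r-u/2)/\sqrt u\big)$ satisfies $\partial_u\kappa=\frac12(\partial_r^2-\partial_r)\kappa$. Define $V(\ell,u)=\int_0^\infty U(\ell,r)\kappa_u(r)\,dr$. By dominated convergence, $\partial_uV$, $\partial_iV$ and $\partial_i^2V$ exist and are continuous for $u>0$. Both $U$ and $\kappa$ vanish at $r=0$, so integration by parts and (4.1) give
$$\partial_uV\ge\tfrac12(\partial_i^2-\partial_i)V\qquad\text{for every }i.$$

Realize each increment as a Brownian motion with drift $-1/2$, run for time $\mu^2$. By Itô's formula, $V$ evaluated at the remaining time is a nonnegative local supermartingale. Hence, for $\epsilon>0$,
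$$\mathbb E_0V(\ell(n),\epsilon)\le V(0,n\mu^2+\epsilon)=kP_k(n\mu^2+\epsilon).$$
The equality uses $U(0,r)=k(1-e^{-r/k})$ and the substitution $r=2z(Z+z)$.

Finally, $w\ge\max_j\ell_j-r$. Integrating $\partial_rU=e^w$ gives $U\ge(1-e^{-r})\max_je^{\ell_j}$. Since $P_1=1$, this implies $V\ge\max_je^{\ell_j}$. Let $\epsilon\to0$. ∎

The inequalities $1-e^{-v}\le v$ and $1-e^{-v}\le v-v^2/2+v^3/6$ give
$$kP_k(u)\le F(u)\le2+\frac u2,\qquad kP_k(u)\le1+\Big(1-\frac1k\Big)\sqrt{\frac{2u}\pi}+Cu\quad(u\le1).\tag{4.2}$$
For the last bound we used $2\mathbb EY^2=1+4z/\sqrt{2\pi}+O(z^2)$ and $\mathbb EY^3=2/\sqrt{2\pi}+O(z)$.

**Proposition 4.2.** Always $\underline c\ge\sqrt k/12$. Moreover, let $\mathcal J=\int_0^{k/4}(P_k(u)^{-q}-1)\,du$. If $\beta_q\mathcal J\ge k/4$, then $\underline c\ge\sqrt{\beta_q\mathcal J}$.

*Proof.* Take $\mu=x/\sqrt T$. If $x^2=k/8$, concavity of $F$ gives $s_t\le F(k/8)/k\le F(1/4)/2<3/4$ for every $t\le T$. Some instance then has average regret at least $\mu/4$. This proves the first claim.

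For the second, let $y$ attain $\beta_q$ and take $x^2=\mathcal J/D(y)$. Then $x^2\ge\beta_q\mathcal J\ge k/4$. By Jensen's inequality, some instance has
$$A\ge\frac1T\sum_t(s_t^{-q}-1)\ge\frac1T\sum_{0\le n<kT/(4x^2)}\big(P_k(x^2n/T)^{-q}-1\big).$$
The right side tends to $\mathcal J/x^2=D(y)$. Thus $\underline c\ge xy=\sqrt{\beta_q\mathcal J}$. ∎

**Proof of the lower bounds in Theorem 1.1.** In each regime, the estimate below also shows that $\beta_q\mathcal J/k\to\infty$, so Proposition 4.2 applies.

(a) By (4.2) and (3.3),
$$\mathcal J\ge2k^q\int_2^{2+k/8}v^{-q}dv-\frac k4=2K_q(k)-O(k+k^q)=(2-o(1))K_q(k).$$
Taking $y=1/2$ gives $\beta_q\ge1/4-o(1)$.

(b) We have $\mathcal J\ge k^q\int_0^{k/4}F^{-q}-k/4=(1-o(1))J_qk^q$.

(c) Restrict the integral to $u=v/q^2$ with $v\le v_0$. Apply the last bound in (4.2), let $q\to\infty$, and then let $v_0\to\infty$. Uniformly in $k$,
$$\mathcal J\ge(1-o(1))\frac{k^q}{q^2}\int_0^\infty e^{-(1-1/k)\sqrt{2v/\pi}}\,dv=(1-o(1))\frac{\pi k^q}{q^2(1-1/k)^2}.$$
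Also $q^2\beta_q\to\beta_\infty$, since $D(y)\ge e^{qy}-1$ and $D(v/q)\to e^v-1$. ∎

## 5 Algorithm and Upper Bound

The parameters are $\theta,\delta>0$ and $\eta$, where $1/\eta$ is an integer at least $100(1+q)$. There are two routines. Each uses only its own samples and randomness, and pauses when it is not called.

**Scanner.**

1. Let $d=\lceil\delta T\rceil$. Draw a warm-up length uniformly from $\{d+1,\dots,2d\}$, and make that many pulls of independent uniform arms. Let $\tilde v_i$ be the empirical variance of arm $i$ in the first $d$ pulls, or zero if it was not observed.
2. Make successive *visits*. In a visit, draw a uniform arm $i$ and pull it repeatedly. To each reward add independent $\mathcal N(0,(1-\tilde v_i)_+)$ noise and subtract $\theta/\sqrt T$. End the visit when the sum of these values is at most $-T^{1/4}$.

The added noise makes all variances nearly one. Without it, arms of small variance could hold the scanner for too long.

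**Scout.** Run MOSS afresh with horizons $1,2,4,\dots$. Let $\bar X_n$ be the average of the scout's first $n$ rewards.

Let $n_\circ$ be the least positive integer such that $k\log_2(2n)/n\le\eta/2$ for all $n\ge n_\circ$. Put $n(t)=\lfloor\eta(t-1)\rfloor$ and
$$G_t=\Big\{n(t)\ge n_\circ\ \text{ and }\ \bar X_{n(t)}\ge\frac{540}\eta\sqrt{k/n(t)}\Big\}.$$

**Algorithm 1.** Draw a uniform residue $\chi$ modulo $1/\eta$. In round $t$, follow the first rule that applies.

1. If $t\equiv\chi$, call the scout.
2. If $G_t$ holds, *replay*: pull an arm drawn uniformly from the list of the scout's first $n(t)$ actions.
3. If $t\equiv\chi+1$, pull a uniform arm.
4. Otherwise call the scanner.

The scout has made at least $n(t)$ pulls before round $t$, so the algorithm is well defined. Its guarantee involves
$$Q(y)=\int_0^{k/4}\Big(1+\frac{k-1}{f_{y,1-y}(u)}\Big)^qdu,\qquad \theta_0^2=\sup_{0<y\le1/(1+\eta)}\frac{y^2Q(y)}{D(y)},\qquad \Gamma=k^{\frac12+\frac{11}{24}(q-1)_+}.$$
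The supremum is finite because $Q\le k^{q+1}$.

**Theorem 5.1.** Let $q\ge1/2$ and $\theta=\max\{\theta_0,\Gamma\}$. There are $\delta$ and $M$, depending only on $(k,q,\eta)$, such that for every $T$ and every instance, Algorithm 1 satisfies
$$R_{T,-q}\le\frac{(1-8\eta)^{-q}\,\theta_0+C\eta^{-4}\,\Gamma}{\sqrt T}+\frac{M\mu_\star\log^2(2T)}T.$$

## 6 Proof of Upper Bound

Put $x_i=\sqrt T\mu_i$ and $x=\sqrt T\mu_\star$, and let $g$ be the corresponding curve (3.6). The letter $M$ denotes constants depending only on $(k,q,\eta)$.

### 6.1 The Scanner

**Lemma 6.1.** Fix $x_{\max}>\theta$, and choose $\delta$ with $f_{\theta,x_{\max}}(2\delta)\le1+\eta$. There is $T_0$ such that the following holds for all $T\ge T_0$, all instances with $\theta\le x\le x_{\max}$, and all $0\le n<T$. The arm in the scanner's $(n+1)$-th pull has expected mean at least $(1-2\eta)g(n/T)/\sqrt T$.

*Proof.* Suppose not. Take counterexamples with $T\to\infty$ along which all $x_i$ converge and $n/T\to u$. In this proof, $x_i$ and $g$ refer to the limit.

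By the continuity theorem for Laplace transforms, the integrals of the counterexamples' curves over bounded intervals converge to those of $g$. These curves are monotone and converge at zero, and $g$ is continuous. They therefore converge to $g$ uniformly on $[0,1]$.

Centered fourth moments are uniformly bounded. So with probability tending to one, every $\tilde v_i$ is within $T^{-1/4}$ of the true variance. Condition on any such estimates. The visits are then i.i.d. and independent of the warm-up length.

*One visit.* Let $\xi$ be an increment in a visit to arm $i$, let $S_j$ be the partial sums, and let $\tau_i\le\infty$ be the duration. We have $\sqrt T\,\mathbb E\xi\to b=x_i-\theta$ and $\operatorname{Var}\xi\to1$, and $\xi-\mathbb E\xi$ is $\sqrt2$-sub-Gaussian. Therefore
$$T\log\mathbb Ee^{-v\xi/\sqrt T}\to-bv+v^2/2$$
locally uniformly in $v$. For fixed $s>0$ and large $T$, there is thus $\lambda>0$ with $\mathbb Ee^{-\lambda\xi}=e^{s/T}$ and $\sqrt T\lambda\to L_b(s)$.

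Put $z=e^{-s/T}$. On $\{\tau_i>j\}$, the martingale $z^je^{-\lambda S_j}$ is at most $z^je^{\lambda T^{1/4}}$, which tends to zero with $j$. Optional stopping gives
$$e^{-\lambda T^{1/4}}=\mathbb E\big[z^{\tau_i}e^{\lambda \Delta};\ \tau_i<\infty\big],$$
where the overshoot satisfies $0\le \Delta\le|\xi_{\tau_i}|$. Splitting at $\Delta=\log T$,
$$0\le e^{-\lambda T^{1/4}}-\mathbb Ez^{\tau_i}\le e^{\lambda\log T}-1+\sum_{j\ge1}z^j\,\mathbb E\big[e^{\lambda|\xi|};|\xi|>\log T\big]=O\Big(\frac{\log T}{\sqrt T}\Big).$$
Consequently $T^{1/4}(1-\mathbb Ez^{\tau_i})\to L_{x_i-\theta}(s)$.

*All visits.* Let $p_i(j)$ be the probability that pull $j+1$ after the warm-up uses arm $i$. Summing over the number of completed visits,
$$\sum_{j\ge0}z^jp_i(j)=\frac{1-\mathbb Ez^{\tau_i}}{(1-z)\sum_l(1-\mathbb Ez^{\tau_l})}.$$
Consider the measure with mass $T^{-1}\sum_i\sqrt T\mu_i\,p_i(j)$ at each point $j/T$. Its transform tends to (3.6). By the continuity theorem, it converges to $g(v)\,dv$ on bounded intervals.

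Now average over the warm-up length. The expected mean of pull $n+1$, multiplied by $\sqrt T$, tends to
$$\frac1\delta\int_{u-2\delta}^{u-\delta}g(v_+)\,dv\ge g(u)-\big(g(2\delta)-g(0)\big)\ge(1-\eta)g(u).$$
The first inequality uses monotonicity and concavity, and the second uses $g\le g(0)f$. This limit holds for every sequence of accurate variance estimates, so it also holds without conditioning. Since $g(u)\ge\theta/k>0$, we have a contradiction. ∎

### 6.2 The Scout

On a 1-sub-Gaussian instance, MOSS with horizon $n$ has cumulative regret at most $39\sqrt{kn}+\sum_i(\mu_\star-\mu_i)$ [LS20, Theorem 9.1]. Let $\bar\mu_n$ be the average of the true means of the scout's first $n$ arms. Sum the MOSS bound over epochs, and use $\mathbb E(\bar X_n-\bar\mu_n)^2\le1/n$. This shows that both $\mathbb E(1-\bar\mu_n/\mu_\star)$ and $\mathbb E|1-\bar X_n/\mu_\star|$ are at most
$$\varepsilon_n=\frac{135}{\mu_\star}\sqrt{\frac kn}+\frac{k\log_2(2n)}n.$$

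Put $n_0=(270/\eta)^2k/\mu_\star^2$. Call round $t$ *late* if $n(t)\ge\max\{16n_0,n_\circ\}$, and *early* otherwise. The number $N$ of early rounds satisfies
$$\frac NT\le\frac{Ck}{\eta^3x^2}+\frac MT.\tag{6.1}$$

**Lemma 6.2.** Write $n=n(t)$.

1. If $n\le n_0$, then $\mathbb P(G_t)\le\eta$.
2. In every round, $\mathbb E[\mathbf 1_{G_t}(1-\bar\mu_n/\mu_\star)]\le\eta$ and $m_t\ge\eta\mu_\star/(2k)$.
3. The late rounds contribute at most $Cq\sqrt k/(\eta x)+M\log^2(2T)/T$ to $A$.

*Proof.* The threshold in $G_t$ equals $2\mu_\star\sqrt{n_0/n}$. If $n\le n_0$, the event $G_t$ therefore requires $\bar X_n-\bar\mu_n\ge(270/\eta)\sqrt{k/n}$. Chebyshev's inequality gives part 1.

If $n<n_\circ$, then $G_t$ is empty. If $n\ge\max\{n_0,n_\circ\}$, then $\varepsilon_n\le\eta$. Together with part 1, these facts prove the first claim of part 2.

The event $t\equiv\chi+1$ has probability $\eta$ and is independent of the scout's sequence. Given this event, the expected reward is at least $\mathbb E[\mathbf 1_{G_t}\bar\mu_n+\mathbf 1_{G_t^c}\mu_\star/k]\ge(1-\eta)\mu_\star/k$. This proves the second claim.

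In a late round the threshold is at most $\mu_\star/2$, so $\mathbb P(G_t^c)\le2\varepsilon_n$. Let $r_t=\mathbb E[\mathbf 1\{t\equiv\chi\}(1-\mu_{I_t}/\mu_\star)]\le\eta$. Then
$$1-m_t/\mu_\star\le r_t+3\varepsilon_n\le4\eta.$$
On $[0,4\eta]$ we have $D(v)\le2qv$. Also $\sum_tr_t\le T\varepsilon_T$, and each value of $n(t)$ occurs at most $1/\eta$ times. Summing gives part 3. ∎

### 6.3 Proof of Theorem 5.1

Take $x_{\max}=\max\{2\theta,\ k(2k/\eta)^q\}$, and take $\delta,T_0$ from Lemma 6.1. We may assume $T\ge T_0$, by enlarging $M$.

**Case 1: $x\le(1+\eta)\theta$.** The bound $R_{T,-q}\le\mu_\star$ suffices, since $1+\eta\le(1-8\eta)^{-q}\le2$ and $\theta\le\theta_0+\Gamma$.

**Case 2: $x\ge x_{\max}$.** By Lemma 6.2(2) and (6.1), the early rounds contribute at most
$$(2k/\eta)^qN/T\le C/(\eta^3x)+M/T$$
to $A$. Add the late rounds and apply (3.1) with $y=0$.

**Case 3: $(1+\eta)\theta<x<x_{\max}$.** Put $y=\theta/x$ and $u_*=k/(4x^2)$. We first show that, in every round,
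$$\sqrt T\,m_t\ge(1-8\eta)\,g\big(\min\{(t-1)/T,\ u_*\}\big).\tag{6.2}$$

Let $j=\min\{t-1,\lceil u_*T\rceil\}$, and let $S$ count the scanner calls in the first $j$ rounds. Read $S/j$ as $1$ if $j=0$. Each round $t'\le j$ has $n(t')\le u_*T\le n_0$. Lemma 6.2(1) therefore gives $\mathbb E(1-S/j)\le3\eta$.

Condition on $\chi$ and the scout's sequence. They determine which rule is used in each round, and they are independent of the scanner's sequence. Measure the conditional expected reward of round $t$ in units of $g(j/T)/\sqrt T$.

- In a scanner round it is at least $(1-2\eta)S/j$, by Lemma 6.1 and the monotonicity and concavity of $g$.
- In a replay round it is at least $\bar\mu_{n(t)}/\mu_\star$, because $g\le x$.
- Otherwise it is nonnegative. This case has probability at most $2\eta$.

The expected shortfalls below one are at most $5\eta$, $\eta$ and $2\eta$, respectively. This proves (6.2).

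Next let $f=f_{\theta,x-\theta}$ and $W=\min\{5x/(\eta\theta),\ k^{11/12}\}$. Since $x-\theta\ge\eta x/2$, (3.5) gives
$$f(u_*)\ge1+\max\Big\{\sqrt{\frac k{2\pi}},\ \frac{\eta\theta k}{4x}\Big\}.$$
Using (3.9) and $1+\sqrt{k/2\pi}\ge k^{1/4}$, we get $1+(k-1)/f(u_*)\le W$. For $u\le u_*$ we also have $\min\{x/\theta,2x\sqrt u\}\le W$. Hence (3.7) gives
$$\Big(\frac x{g(\min\{u,u_*\})}\Big)^q\le\mathbf 1\{u\le u_*\}\Big(1+\frac{k-1}{f(u)}\Big)^q+W^q.$$

The left side is nonincreasing and at most $k^q$, and $f(u)=f_{y,1-y}(x^2u)$. By (6.2), the early rounds thus contribute at most
$$(1-8\eta)^{-q}\Big[\frac{k^q}T+\frac{Q(y)}{x^2}+\frac NTW^q\Big]$$
to $A$. Since $\theta\ge\theta_0$, we have $Q(y)/x^2=y^2Q(y)/\theta^2\le D(y)$. Also $W^q\le\frac{5x}{\eta\theta}k^{\frac{11}{12}(q-1)_+}$ and $W^q\le k^q$, so (6.1) gives
$$\frac NTW^q\le\frac{C\,\Gamma^2}{\eta^4\theta x}+\frac MT\le\frac{C\,\Gamma}{\eta^4x}+\frac MT.$$
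Adding the late rounds,
$$A\le(1-8\eta)^{-q}D(y)+\frac{Cq\,\Gamma}{\eta^4x}+\frac{M\log^2(2T)}T.$$
Now apply (3.1) and $\theta\le\theta_0+\Gamma$. ∎

### 6.4 The Cost of a Mistuned Slope

The curve $F$ corresponds to $y=1/2$. The next two lemmas control all other values of $y$. For $q>1$, put
$$\gamma=\min\Big\{\frac2{q+1},\ \frac{64}{9(q+1)(q+2)}\Big\}<1.$$

**Lemma 6.3.** For $0<y<1$, $\ \int_0^\infty f_{y,1-y}(u)^{-q}\,du\le\rho(y)^{-\gamma}J_q$.

*Proof.* By symmetry, consider $f=f_{a,b}$ with $0<a<b=1-a$, parametrized by $\rho=4ab$. Extend $f$ by zero to negative arguments, and define
$$\mathsf T_cf(u)=\mathbb Ef(u-Z^2/c^2).$$
The operator $\mathsf T_c$ multiplies transforms by $c/\ell_c$, where $\ell_c=\sqrt{c^2+2s}$. Since $\partial_c\log L_c=1/\ell_c$, we get $a\partial_af_{a,b}=\mathsf T_af$ and $b\partial_bf_{a,b}=\mathsf T_bf$. The scaling in (3.4) then gives
$$uf'=\tfrac12(\mathsf T_af+\mathsf T_bf).$$
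Along $a+b=1$,
$$\rho\,\partial_\rho\hat f=\hat f\,\frac a{\ell_a}\,\frac b{\ell_b}\,\frac{\ell_b-\ell_a}{b-a},\qquad\text{so}\qquad\rho\,\partial_\rho f=\frac1{b-a}\int_a^b\mathsf T_a\mathsf T_b\mathsf T_cf\,dc.$$

The extended $f$ is log-concave. Thus, for $v_1,v_2,v_3\ge0$,
$$\frac{f(u-v_1-v_2-v_3)}{f(u)}\le\prod_{i=1}^3\frac{f(u-v_i)}{f(u)}.$$
Let $E_c=\mathsf T_cf/f$, which lies in $[0,1]$ and increases with $c$. Let $E=(E_a+E_b)/2=uf'/f$. By the AM–GM inequality,
$$0\le\frac{\rho\,\partial_\rho f}f\le E_aE_b^2\le\min\Big\{E^2,\ \frac{32}{27}E^3\Big\}.\tag{6.3}$$

Put $H_n=\int_0^\infty E^nf^{-q}\,du$. For $n\ge1$, integration by parts and $f''\le0$ give
$$H_n=\frac1{q+n-1}\int_0^\infty\big(u^n(f')^{n-1}\big)'f^{1-q-n}\,du\le\frac n{q+n-1}H_{n-1}.$$
The boundary terms $uE^{n-1}f^{-q}$ vanish by (3.5) and $q>1$. The bound (6.3) justifies differentiating $H_0$ under the integral, and it yields
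$$-\rho\,\partial_\rho H_0\le q\min\Big\{H_2,\ \frac{32}{27}H_3\Big\}\le\gamma H_0.$$
Integrate up to $\rho=1$, where $H_0=J_q$. ∎

**Lemma 6.4.** For $q>1$ and $0<y<1$, $\ \rho(y)^{-\gamma}y^2/D(y)\le e^{0.0975}\beta_q<1.05^2\beta_q$.

*Proof.* In the variable $\xi=-\log(1-y)$,
$$(\log\rho)'=\frac1y-2,\qquad(\log\omega)''=\frac{q^2}{4\sinh^2(q\xi/2)}-\frac1{4\sinh^2(\xi/2)}\le0,$$
and $\omega$ is strictly decreasing. So $\rho\omega$ is strictly log-concave in $\xi$. At its maximizer $y_0$, the slope of $\log\omega$ is $-\lambda_0$, where $\lambda_0=1/y_0-2>0$.

*Step 1: $\lambda_0\le\lambda:=\frac23(q-1)$.* It suffices that $y^2/D(y)$ have nonnegative derivative at $y=3/(2q+4)$. This condition reduces to $\big(\frac{2q+4}{2q+1}\big)^{q+1}\ge4$. The logarithm of the left side is $\int_{-1/2}^1(1+hv)^{-1}dv$, with $h=1/(q+1)<1/2$. This integral is convex in $h$. At $h=1/2$ it equals $\log4$ and has derivative $8/3-4\log2<0$. The condition follows.

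*Step 2: a tangent bound.* Concavity gives $\omega(y)\le\omega(y_0)\big(\frac{1-y}{1-y_0}\big)^{\lambda_0}$. Let
$$\Psi(v)=\max_y\{v\log\rho(y)+\lambda_0\log(1-y)\}.$$
The maximizer is $v/(2v+\lambda_0)$, which is $y_0$ when $v=1$. Hence
$$-\Psi'(v)=\log\Big(1+\frac{\lambda_0^2}{4v(v+\lambda_0)}\Big)\le\frac{\lambda^2}{4v(v+\lambda)}.$$
By (3.2),
$$\log\frac{\rho(y)^{-\gamma}y^2}{\beta_qD(y)}\le\Psi(1-\gamma)-\Psi(1)\le\frac\lambda4\log(1+\zeta),\qquad\zeta=\frac\lambda{1+\lambda}\cdot\frac\gamma{1-\gamma}.$$

*Step 3: $\lambda\log(1+\zeta)\le0.39$.* The first term in the definition of $\gamma$ gives $\zeta\le4/3$. This settles $\lambda\le0.4$, since $0.4\log(7/3)<0.39$.

For $\lambda\ge0.4$, the second term gives
$$\zeta\le\frac{256\lambda}{81\lambda^3+351\lambda^2+230\lambda-40}\le\frac{0.39}\lambda+\frac{0.076}{\lambda^2}\le e^{0.39/\lambda}-1.$$
After clearing denominators, the middle inequality reads
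$$\lambda^2\big(31.59\lambda^2-112.954\lambda+101\big)+\big(15.376\lambda^2+1.88\lambda-3.04\big)\ge0.$$
The first quadratic has negative discriminant, and the second is positive for $\lambda\ge0.4$. ∎

### 6.5 Consequences by Regime

**Proof of the upper bounds in Theorem 1.1.** Fix $0<\epsilon\le1/100$ and take $1/\eta=\lceil(1+q)/\epsilon\rceil$. Theorem 5.1 gives
$$\overline c\le e^{9\epsilon}\theta_0+C\epsilon^{-4}(1+q)^4\,\Gamma.\tag{6.4}$$
The last term is negligible in all three regimes. In (a) this follows from (3.3). In (b) and (c) it follows from $\Gamma=k^{q/2}k^{-(q-1)/24}$. It remains to bound $\theta_0$ and then let $\epsilon\to0$.

(a) Suppose $1/2\le q\le3/2$. By (3.5), $f_{y,1-y}(u)\ge1+\rho u/2$. Using $(1+v/k)^q\le1+3v/k$ for $v\le k$,
$$Q(y)\le\frac2\rho\int_1^k\Big(1+\frac kv\Big)^qdv\le\frac2\rho\big(K_q(k)+6k\big).$$
In the supremum defining $\theta_0$, the variable $r$ of (3.2) is at most $1/\eta$. Bounding $\omega$ by the mean value theorem gives
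$$\theta_0^2\le\frac{(1+1/\eta)^{(1-q)_+}}{2q}\big(K_q(k)+6k\big).\tag{6.5}$$
In regime (a), the right side is $(1/2+o(1))K_q(k)$.

(b) Minkowski's inequality and Lemma 6.3 give $Q(y)^{1/q}\le k^{1/q}+k(\rho^{-\gamma}J_q)^{1/q}$. So $Q(y)\le(1+o(1))\rho^{-\gamma}J_qk^q$, uniformly in $y$. By Lemma 6.4, $\theta_0\le(1.05+o(1))\sqrt{\beta_qJ_q}\,k^{q/2}$.

(c) Use the first bound in (3.5) and substitute $\sqrt{2u/\pi}=w/q$. For every $y$,
$$Q(y)\le\frac{\pi k^q}{q^2}\int_0^{q\sqrt{k/2\pi}}w\Big(\frac{1+w/(qk)}{1+w/q}\Big)^qdw.$$
By (3.9), for $q\ge9$ the integrand is at most $w(1+w/9)^{-3}$. It also differs from $we^{-(1-1/k)w}$ by $o(1)$, uniformly in $k$ and in bounded $w$. The integral is therefore $(1+o(1))(1-1/k)^{-2}$. Since $y^2/D(y)\le\beta_\infty/q^2$,
$$\theta_0^2\le(1+o(1))\frac{\pi\beta_\infty k^q}{q^4(1-1/k)^2}.\qquad∎$$

**Proof of Theorem 1.2.** If no universal constant existed, there would be a sequence $(k,q)$ along which the ratio of $\underline c$ to the claimed rate tends to zero, or that of $\overline c$ tends to infinity. Pass to a subsequence of one of the following three types.

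*Regime (a), (b) or (c).* Theorem 1.1 gives a contradiction, since $K_q(k)$ is of order $k^q$ in (b) and (c).

*$q\le q_0$ for some $q_0\in[1/2,1)$.* Here $k\le K_q(k)\le K_{q_0}(k)\le k/(1-q_0)$. Proposition 4.2 gives $\underline c\ge\sqrt k/12$. Monotonicity in $q$, together with (6.4) and (6.5), gives $\overline c(k,q)\le\overline c(k,q_0)=O_{q_0}(\sqrt k)$. Both ratios stay bounded away from zero and infinity.

*$k$ constant and $q$ bounded.* Proposition 4.2, Theorem 5.1 and monotonicity in $q$ keep both coefficients between positive constants, again a contradiction. ∎
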